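\documentclass[notitlepage,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\gam}{\gamma}
\newcommand{\del}{\delta}
\newcommand{\Del}{\Delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\be}{{\mathbf e}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\w}{\wedge}
\newcommand{\To}{\Rightarrow}
\newcommand{\iy}{\infty}

\begin{document}

\title{Non-existence of heavy traffic limits for a stable Markovian priority network with a single bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
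\maketitle

\begin{abstract}
We consider an open four-station queueing network with Poisson arrivals, exponential service times, infinite buffers and preemptive static priorities, in which only the service rate of the last station varies. We show that the other rates can be tuned so that (i) the network is positive recurrent whenever the load $\rho$ of that station is below one, (ii) its queue length is tight under the usual heavy traffic scalings, both at fixed times and in steady state, and yet (iii) no centering and scaling make it converge to a nondegenerate law. The steady state queue can also be given the order $(1-\rho)^{-p}$, for any $p\ge1$, with the same conclusion. We identify all subsequential limits. They depend periodically on the logarithm of the scaling parameter.
\end{abstract}

\section{Introduction}\label{sec1}

We study an open multiclass queueing network in conventional heavy traffic. Arrivals are Poisson, service times are exponential, and each station follows a preemptive static priority rule. Only the last station is heavily loaded, and its service rate is the only parameter that varies. The purpose of this paper is to show that, for specially tuned values of the other rates, this network has no heavy traffic limit under any normalization, although it is stable at every load $\rho<1$. The cause is not a lack of tightness. In our main example, $1-\rho$ times the stationary queue length is tight as $\rho\uparrow1$, but its law keeps moving around a closed curve as $\log(1-\rho)$ decreases.

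The motivation comes from Atar and Saha \cite{AS}. They show that diffusion limits need not exist for serve-the-longest-queue with equal buffers in the Halfin-Whitt regime. Their arrivals are deterministic and are redesigned for each value of the scaling parameter, so the alternation between limits enters through the data. They ask whether a failure is possible in their model with renewal arrivals. They also prove that none occurs in its conventional heavy traffic counterpart, whose limit is one-dimensional. This suggests that either standard primitives or a single conventional bottleneck should be enough to produce a limit. We show that, for networks, even the two together are not enough. Our model differs from theirs, and we make no claim about their problem as it is literally posed.

Reflected Brownian limits are known for generalized Jackson networks \cite{Rei,GZ} and, under state space collapse and further conditions, for multiclass networks \cite{B98,Wil,BDM}. The closest negative results are those of Dai and Wang \cite{DW}, Dai and Nguyen \cite{DN} and Chen and Ye \cite{CY}, who show that the Brownian approximation can be ill defined or invalid. Unconventional heavy traffic behavior is found in \cite{HW,Kru,AC}. These works exclude a particular form of limit, or replace it by another. We know of no earlier stable Markovian priority network for which every normalization is shown to fail.

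The construction places the network of Rybko and Stolyar \cite{RS} inside a feedback loop of the type introduced by Lu and Kumar \cite{LK}. The effect is that a large backlog is repeatedly multiplied by a random factor, equal to $\gam$ or $1/\gam$ for a constant $\gam>1$. Several known ideas are involved. We use fluid limits \cite{Dai} and virtual stations \cite{DV}. Randomly branching fluid paths appear in \cite{Mal,FK}, and multiplicative random walks embedded in polling systems in \cite{MMPP}. Bramson \cite{B99} constructed a stable network with an unstable fluid model, and Gamarnik and Meyn \cite{GM} obtained heavy tails from exponential primitives by means of a randomized policy. The power tails of multiplicative recursions \cite{Kes,Gol} may carry a periodic factor in the arithmetic case \cite{Kev}. Here we must produce such a recursion from static priorities alone, and prove that its periodic factor is not constant.

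Section \ref{sec2} contains the model and the main result. Section \ref{sec3} derives the recursion and Section \ref{sec4} proves that its tail oscillates. Section \ref{sec5} identifies the subsequential limits and completes the proof.

\medskip

Our notation is as follows. The $\ell_1$ norm is $|\cdot|$, the coordinate vectors are $\be_k$, and $\iota$ is the identity on $\R_+$. For a function $f$, put $f[s,t]=f(t)-f(s)$ and $\|f\|_t=\sup_{s\le t}|f(s)|$. The $L^p$ norm of a random variable is $\|\cdot\|_{L^p}$, and $\To$ is convergence in law. The letters $c,C$ denote positive constants that may change from line to line.

\section{A counterexample with Poisson arrivals and exponential service}\label{sec2}

There are nine classes, $0,\ldots,8$, each with an infinite buffer. Jobs arrive to class $0$ according to a Poisson process $E$ of rate $1$. Independently of everything else, a job is of type A with probability $\theta$ and of type B with probability $\la=1-\theta$. The type is revealed when the job leaves class $0$. The routes are
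\[
\text{A}:\ 0\to1\to2\to\text{exit},\qquad
\text{B}:\ 0\to3\to4\to5\to6\to(7)\to8\to\text{exit},
\]
where class $7$ is visited with probability $\eta$ and is skipped otherwise. Class-$k$ service times are independent exponentials of rate $\mu_k$, and each class is served in order of arrival. There are four single-server stations, with preemptive priorities
\[
\text{I}:\ 7\succ6\succ0,\qquad \text{II}:\ 4\succ1\succ5,\qquad
\text{III}:\ 2\succ3,\qquad \text{IV}:\ 8.
\]
Stations I--III form the {\it upstream network}. Its queue length process $Q=(Q_0,\ldots,Q_7)$, which counts jobs in service too, is a Markov chain that does not depend on $\mu_8$. Station IV is the bottleneck. Its queue length is $Z$ and its load is $\rho=\la/\mu_8$. Positive recurrence refers to the states that can be reached from the empty state.

Say that a family of real random variables {\it has no scaling limit} if there are no centering constants and positive scaling constants under which it converges in law to a nondegenerate limit.

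\begin{theorem}\label{th1}
Let $\al\in(1,2]$. One can choose $\theta,\eta\in(0,1)$ and $\mu_0,\ldots,\mu_7\in(0,\iy)$ so that stations I--III have loads below $0.9$ and the following hold.
\begin{itemize}
\item[(i)] $Q$ is positive recurrent, and so is $(Q,Z)$ for every $\rho<1$.
\item[(ii)] Let $\rho^n\le1$ be such that $n^{1-1/\al}(1-\rho^n)$ has a finite limit. Let $Z^n$ be the bottleneck queue length at load $\rho^n$, with the network started empty. For each $t>0$, the sequence $n^{-1/\al}Z^n(nt)$ is tight and its limit points are nondegenerate laws on $(0,\iy)$, but it has no scaling limit.
\item[(iii)] Let $Z^\rho(\iy)$ be the stationary bottleneck queue length at load $\rho<1$. As $\rho\uparrow1$, the family $(1-\rho)^{1/(\al-1)}Z^\rho(\iy)$ is tight and its limit points are nondegenerate laws on $(0,\iy)$, but it has no scaling limit.
\end{itemize}
\end{theorem}

The case $\al=2$ gives the usual scalings $n^{-1/2}$ and $1-\rho$. The choice $\rho^n=1$ is allowed in (ii), so there is a single Markovian network for which $t^{-1/2}Z(t)$ is tight and does not converge. The upstream queues are tight without scaling. Hence the arrivals to the bottleneck obey the same law of large numbers and, in the sense of finite-dimensional distributions, the same central limit theorem as a Poisson process.

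We point out two restrictions. The upstream rates satisfy exact relations, and nothing is asserted about perturbations of them. Also, tightness refers to marginal laws, not to laws on path space. We do not know whether the discipline of \cite{AS} can produce the same effect.

\begin{problem}
Is there a Markovian network with the properties in Theorem \ref{th1} in which every station serves its longest queue?
\end{problem}

We now give the construction. Put
\[
a=10^{-4},\quad b=10^{-2},\quad r=10^{-1},\quad \kappa=\frac r{1-r},\quad
\gam=\sqrt{1+\kappa-a},\quad h=\frac{(1-r)(1-a)}\gam.
\]
Thus $\gam=1.054\ldots$ and $h=0.853\ldots$. The nominal arrival rates are $\la_0=1$, $\la_1=\la_2=\theta$ and $\la_3=\cdots=\la_6=\la$. The loads will be
\[
(r_0,r_1,\ldots,r_6)=(b,a,r,a,r,a,h),
\]
where $r_6$ is the joint load of classes $6$ and $7$. Write $\al=1+2\del$, so that $0<\del\le\frac12$. For a large number $L$, set
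\begin{equation}\label{rates}
\mu_k=\frac{\la_k}{r_k}\quad(k\le5),\qquad \eta=L^{-1-\del},\qquad
\frac1{\mu_7}=L,\qquad \frac1{\mu_6}=\frac h\la-\eta L.
\end{equation}
The loads of stations I--III are $b+h$, $r+2a$ and $r+a$, all below $0.9$. The parameter $\theta$ is chosen in Lemma \ref{race}, and $L$ in Lemma \ref{fourier}.

Here is the idea. Suppose that $x$ jobs wait in class $0$ and the rest of the upstream network is empty. These jobs are released quickly, and classes $2$ and $4$ compete: whichever builds up first cuts off the supply of the other. If class $4$ wins, the type B jobs collect in class $5$ and then move together to class $6$. This shuts the entrance, and the type A jobs are served while it is shut. If class $2$ wins, the type A jobs are served first, with the entrance open, so more jobs get in. When class $6$ finally empties, class $0$ holds about $x/\gam$ jobs in the first case and $\gam x$ in the second. Thus $\log x$ is almost conserved modulo $\log\gam$, and arbitrarily large backlogs remember a phase that was set at the scale of single jobs. The rare and long services in class $7$ allow us to prove that this phase is not uniformly distributed.

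\section{A multiplicative recursion for the upstream network}\label{sec3}

We assume $L\ge L_0$, where $L_0$ will be increased finitely many times. Through the proof of Lemma \ref{fourier}, constants depend neither on $L$ nor on the initial state, and they are uniform for $\theta$ in compact subsets of $(0,1)$.

A job can enter class $2$ only when $Q_4=0$, class $4$ only when $Q_2=0$, and class $7$ only when $Q_7=0$. We therefore work with states satisfying $Q_2Q_4=0$ and $Q_7\le1$. Let
\[
\tau_0=\inf\{t\ge0:Q_0(t)=0\},\qquad
\tau=\inf\{t\ge\tau_0:Q_1(t)=\cdots=Q_7(t)=0\},
\]
and call $[0,\tau]$ a {\it round}. Let $\tau_7$ be the first time at which $Q_7=1$. We write $\EE_z$ for expectation from the state $z$, and $\EE_x$ when $z=x\be_0$.

It is convenient to regard classes $6$ and $7$ as one class, labelled $6$, whose service time has mean $h/\la$. Put $y_k=Q_k/\la_k$ for $k\le5$ and $y_6=(Q_6+Q_7)/\la$. Let $T_k(t)$ be the time devoted to class $k$ by time $t$, and set
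\[
u_k=\dot T_k,\qquad d_k=T_k/r_k.
\]
Let $k'$ be the class preceding $k$ on its route, with the convention $d_{0'}=\iota$. For $\Del\ge0$, call $(y,T)$ a {\it $\Del$-solution} on $[0,H]$ if $y$ is nonnegative and cadlag, $T$ is nondecreasing and Lipschitz with $T(0)=0$, and for $k=0,\ldots,6$,
\begin{gather}
|y_k[s,t]-d_{k'}[s,t]+d_k[s,t]|\le\Del,\qquad 0\le s\le t\le H,\label{S1}\\
\sum_{j\succeq k}u_j\le1\ \text{ a.e., with equality when }y_k>0,\label{S2}\\
u_2+u_4\le1\ \text{ a.e.}\label{S3}
\end{gather}

Suppose $Q_7(0)=0$. Let $S_k$ be the potential service process of class $k$, so that $S_k(T_k(t))$ counts its departures. It is Poisson for $k\le5$ and renewal for $k=6$. Let $\Phi(m)$ be the number of type B jobs among the first $m$ to leave class $0$. By the balance equations, the network is a $\Del(t)$-solution on $[0,t]$, where
\[
\Del(t)=C\Big(1+\|E-\iota\|_t+\sum_{k=0}^6\|S_k-\la_k\iota/r_k\|_t+\max_{m\le t/b}|\Phi(m)-\la m|\Big).
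\]
Moreover,
\begin{equation}\label{dev}
\EE\Del(t)^p\le C(t^{p/2}+\eta tL^p),\qquad t\ge1,\quad 1\le p\le2.
\end{equation}
Only the term with $S_6$ needs comment. It is at most $C(1+\max_{j\le N}|U_j|)$, where $U_j$ are the centered partial sums of the service times and $N=S_6(t)+1$ is a stopping time with $\EE N\le Ct$. Split $U$ into the contributions of the original classes $6$ and $7$. Doob's inequality bounds the $p$th moment of the first by $Ct^{p/2}$. The Burkholder-Davis-Gundy inequality, subadditivity of $x^{p/2}$ and Wald's identity bound that of the second by $C\eta L^p\EE N$.

The first lemma follows a $\Del$-solution through the stages of a round. We write $f\approx g$ for $f-g=O(\Del)$, where the constants in a conclusion depend only on those in the hypotheses. When $\Del=0$ this means equality. The horizon $H$ is assumed to exceed the times named in the lemma by a large multiple of $\Del$. Let
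\[
\calR=\{y:y_1=\cdots=y_5=0,\ y_6>0\}.
\]

\begin{lemma}\label{stages}
Let $(y,T)$ be a $\Del$-solution, let $z=y(s)$, and suppose $z_0,z_6\approx0$.
\begin{itemize}
\item[(i)] If $z_1,z_4,z_5\approx0$ and $\ell=\kappa z_2$, then $y(s+\ell)\approx(z_3+\ell)\be_3$.
\item[(ii)] If $z_2\approx0$, $z_1\w z_3\approx0$ and $\ell=\kappa(z_3+z_4)$, then
\[
y(s+\ell)\approx(z_1+\ell)\be_1+(z_3+z_4+z_5+\ell)\be_5.
\]
\item[(iii)] Suppose $z\approx v\be_1+w\be_5$, where $0\le v\le w$ and $w>C\Del$ for a large enough $C$, and let $\ell=av/(1-a)$. Then there are $t_1\approx s+\ell$ and $t_2\in(t_1,t_1+w/2]$ such that $y_6>0$ on $(t_1,t_2]$ and $y(t_2)\in\calR$.
\end{itemize}
In all three cases, $T_6[s,s+\ell]\approx0$ and $y_0(s+\ell)\approx0$.
\end{lemma}

\begin{proof}
By \eqref{S1}, a time shift of size $O(\Del)$ changes $y$ by $O(\Del)$. We first record five facts, valid for any starting time $s$.

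(a) Summing \eqref{S1} along a route gives $d_k[s,t]\le t-s+\sum_jy_j(s)+O(\Del)$, where $j$ ranges over $k$ and the classes before it on the route.

(b) Let $(k,j)$ be $(0,6)$, $(1,4)$ or $(3,2)$. If $y_k(s)\approx0$ and $T_j[s,t]\approx0$, then $y_k\approx0$ on $[s,t]$. Indeed, while $y_k>0$ we have $u_k=1-u_j$. Since $a<b<1$, class $k$ is then served faster than it is fed, up to an error $O(\Del)$. Apply \eqref{S1} from the last zero of $y_k$, or from $s$ if there is none.

(c) If $y_0(s),y_6(s)\approx0$ and $T_5[s,t]\approx0$, then $T_6[s,t]\approx0$ and $y_6\approx0$ on $[s,t]$, by \eqref{S1}. By (b), also $y_0\approx0$ there, and $d_0[s,t]\approx t-s$.

(d) If $y_0,y_1,y_2\approx0$ at time $s$ and $y_3>0$ on $(s,s')$, then $T_4[s,s']\approx s'-s$, and so $T_2[s,s']\approx0$. Indeed, $u_3=1-u_2$ on this interval, and (a) gives $T_2[s,t]\le r(t-s)+O(\Del)$. Hence
\[
y_4(t)\ge\Big(\frac{1-r}a-\frac1r\Big)(t-s)-O(\Del),
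\]
so $u_4=1$ after an initial period of length $O(\Del)$. The same holds with the pairs of classes $(1,2)$ and $(3,4)$ interchanged.

(e) Let $V=(a+r)y_1+ry_2+(2a+r)y_3+(a+r)y_4+ay_5$. On an interval $(s,t)$ where $y_6>0$ we have $u_0=0$, and so $V[s,t]\approx-\sum_{k=1}^5T_k[s,t]$. Also $\sum_{k=1}^5u_k\ge1$ while $V>0$. Thus $V$ reaches zero within time $V(s)+O(\Del)$, provided $y_6$ stays positive that long.

To prove (i), let $s'$ be the first zero of $y_2$ from time $s$ on. On $(s,s')$ we have $u_2=1$ and $u_3=u_4=0$, whence $T_5[s,s']\approx0$. By (b) and (c), $y_0,y_1,y_6\approx0$ there. Therefore $y_2(t)\approx z_2-(t-s)/\kappa$ and $y_3(t)\approx z_3+t-s$. Thus $s'\approx s+\ell$, and (i) follows.

To prove (ii), let $s''=s$ if $z_3\approx0$, and otherwise let $s''$ be the first zero of $y_3$. Let $s'$ be the first zero of $y_4$ from $s''$ on. By (d) and \eqref{S2}, $T_4[s,s']\approx s'-s$. So the increments of $T_1,T_2,T_5$ over $[s,s']$ are $O(\Del)$. By (c), $(y_3+y_4)(t)\approx z_3+z_4-(t-s)/\kappa$ on this interval, and by (b), $y_3(s')\approx0$. Thus $s'\approx s+\ell$, and \eqref{S1} gives the other coordinates.

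To prove (iii), let $s'$ be the first zero of $y_1$. By the symmetric form of (d), the increments of $T_1$ and $T_2$ over $[s,s']$ are $\approx s'-s$, and those of $T_3,T_4,T_5$ are $\approx0$. By (c), $s'\approx s+\ell$ and
\begin{equation}\label{state}
y(s')\approx(1/a-1/r)\ell\,\be_2+\ell\,\be_3+w\,\be_5.
\end{equation}
Class $2$ stays busy for a further time of at least $\ell-O(\Del)$, so $T_4[s',s'+\ell]\approx0$. By (a), $T_4[s',t]\le r(\ell+t-s')+O(\Del)$. Combining these two bounds, and using (a) for class $1$,
\[
(T_1+T_4)[s',t]\le(a+2r)(t-s')+O(\Del),\qquad t\ge s'.
\]
Class $5$ receives all the remaining effort of station II until it empties. Hence $d_5[s',t]\ge w\w2(t-s')-O(\Del)$. Since $1/h<2$, it follows that $y_6>0$ on $(t_1,s'+w/2]$ for some $t_1\ge s'$ with $t_1\approx s'$. By \eqref{state} and $v\le w$, we have $0<V(t_1)\le w/4+O(\Del)$. Now (e) provides $t_2$.
\end{proof}

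\begin{lemma}\label{fluid}
There is a constant $t_*$ with the following property. For every $0$-solution on a long enough interval with $|y(0)|\le1$, there is $t\le t_*$ such that $T_0(t)+T_6(t)<t$ and $y(t)\in\calR\cup\{0\}$.
\end{lemma}

\begin{proof}
By (a), $T_k(t)\le r_k(1+t)$. Thus $T_1(1)+T_4(1)<1$, and $y_1$ has a zero in $[0,1]$. While $y_1>0$ we have $u_5=0$, so $y_3+y_4+y_5-y_1$ does not decrease. Hence
\begin{equation}\label{order}
y_1(t)\le y_3(t)+y_4(t)+y_5(t),\qquad t\ge1.
\end{equation}
Since $21(b+2a+h)<19$, there is $s\in(1,20)$ at which $T$ is differentiable, \eqref{S2} and \eqref{S3} hold, and $u_0+u_1+u_3+u_6<1$. Then $y_0(s)=y_6(s)=0$, and $T_0(t)+T_6(t)<t$ for all $t\ge s$. In the next two paragraphs everything is evaluated at $s$, where $y_k=0$ implies $\dot y_k=0$. In particular, $\dot d_0=1$.

Suppose $y_4>0$. Then $u_2=0$, so $y_2=0$. Also $y_3=0$, because $u_3<1$. Apply parts (ii) and (iii) of Lemma \ref{stages}; the condition $v\le w$ follows from \eqref{order}.

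Suppose $y_4=0$. If $y_3=0$ then $u_4=r$. If $y_3>0$ then $u_4\le1-u_2=u_3=(a/r)u_4$, so $u_4=0$. In both cases $u_4\le r$. If $y_1$ were positive, we would have $u_1\ge1-r$ and $\dot y_2>0$. This would force $y_2>0$, $u_4=0$ and $u_1=1$, a contradiction. So $y_1=0$ and $u_1=a$. If $y_5$ were positive, we would have $u_5\ge1-r-a$ and $\dot y_6>0$, contradicting $y_6=0$. Thus only $y_2$ and $y_3$ can be positive. Unless $y(s)=0$, apply parts (i), (ii) and (iii) in turn.

All stages have bounded duration, because $|y(s)|$ is bounded.
\end{proof}

Next we treat the competition between classes $2$ and $4$. The {\it saturated network} has infinitely many jobs in class $0$, and its other classes start empty. We build it from the same primitives as the network started from $x\be_0$, so the two agree in classes $1,\ldots,7$ up to time $\tau_0$. Let
\[
\calA=\{y_2>0,\ y_5=y_6=0\},\qquad \calB=\{y_4>0,\ y_6=0\}.
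\]
Let $\zeta$ be the time at which the saturated network begins an infinite sojourn in $\calA$ or in $\calB$, with $\zeta=\iy$ if there is none. Put $\xi=\gam$ if this sojourn is in $\calA$, and $\xi=1/\gam$ if it is in $\calB$.

\begin{lemma}\label{race}
(i) There is a random variable $\zeta^*$ with $\|\zeta^*\|_{L^2}\le C$ such that $\zeta\w t\le C(\zeta^*+\Del(t))$ for all $t$. Moreover, $\zeta<\iy$ a.s.

(ii) There are $0<\theta_-<\theta_+<1$ such that, for every $L\ge L_0$, some $\theta\in[\theta_-,\theta_+]$ gives $\PP(\xi=\gam)=1/(1+\gam^\al)$.
\end{lemma}

\begin{proof}
(i) During a sojourn in $\calA$, classes $1$ and $2$ form a tandem of exponential queues with input rate $\theta/b$ and service rates $\theta/a$ and $\theta/r$. The sojourn ends exactly when the second queue empties. Until then, that queue is at least $1+J$, where $J$ is the output of the first queue started empty, minus the potential service of the second. Since $a<b<r$, the first queue is stable and $J$ has positive drift. So $J$ is never negative with positive probability, and the last time at which it is negative has an exponential tail. Hence, uniformly in the entrance state, the sojourn is infinite with probability at least $c$, and is finite but longer than $t$ with probability at most $Ce^{-ct}$. The same holds for $\calB$, with classes $3,4$ and with $\la$ in place of $\theta$.

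The set $\calN=\{y_2=y_4=y_5=y_6=0\}$ can only be left for $\calA\cup\calB$, and its exit time is dominated by a sum of two exponentials. Let $\zeta^*$ be the time spent in $\calA\cup\calB\cup\calN$ before $\zeta$. Split it into attempts, each made of a possibly empty sojourn in $\calN$ and the ensuing sojourn in $\calA$ or $\calB$, the latter counted only if finite. The $j$th attempt takes place with probability at most $(1-c)^{j-1}$. The strong Markov property and Minkowski's inequality give $\|\zeta^*\|_{L^2}\le C$.

Outside $\calA\cup\calB\cup\calN$, one of the classes $1,5,6$ is in service. At time $s=\zeta\w t$ we have $T_0(s)+T_6(s)=s$, and $d_k(s)\le d_0(s)+C\Del(t)$ for all $k$. Therefore
\[
\zeta^*\ge(T_0-T_1-T_5)(s)\ge(b-2a)d_0(s)-C\Del(t),\qquad
s\le(b+h)d_0(s)+C\Del(t).
\]
This proves the bound. Finiteness of $\zeta$ follows since $\Del(t)/t\to0$ a.s.

(ii) The transition rates extend continuously to $(\theta,L)\in[0,1]\times[L_0,\iy]$, with $\eta=\eta L=\mu_7=0$ at $L=\iy$. They are bounded, so the law of the saturated network at a fixed time is continuous in these parameters, in total variation. The proof that $\zeta<\iy$ applies on the whole of this set, if we omit the unused route when $\theta\in\{0,1\}$. For $\theta>0$,
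\[
\PP(\xi=\gam)=\sup_t\EE\big[g(Q_1(t),Q_2(t));\ y(t)\in\calA\big],
\]
where $g$ is the probability that the second queue of the tandem never empties. The function $g$ does not depend on $(\theta,L)$, since $\theta$ only changes the tandem's time scale. Thus $\PP(\xi=\gam)$ is lower semicontinuous on $\{\theta>0\}$. Likewise, $\PP(\xi=1/\gam)$ is lower semicontinuous on $\{\theta<1\}$. The two sum to one, the first equals $1$ at $\theta=1$, and the second equals $1$ at $\theta=0$. So $\PP(\xi=\gam)$ is continuous for $0<\theta<1$, and tends to $0$ at $(0,\iy)$ and to $1$ at $(1,\iy)$. The intermediate value theorem gives (ii).
\end{proof}

From now on, $\theta=\theta(L)$ is as in part (ii). The law of $\xi$ then does not depend on $L$. By direct calculation and strict convexity,
\begin{equation}\label{cramer}
\EE\xi^\al=1,\qquad \EE\xi^{1+\del}<1.
\end{equation}

\begin{lemma}\label{moments}
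For $1\le p\le4$ and every state $z$,
\[
\EE_z(\tau+E(\tau))^p\le C\big(|z|^p+(\eta|z|+z_7)L^p\big).
\]
If $z_7=0$ and $\tau$ is replaced by $\tau\w\tau_7$, the bound $C|z|^p$ holds.
\end{lemma}

\begin{proof}
We may assume $z\ne0$. Since $\sup_t(E(t)-2t)$ has an exponential tail, it suffices to bound the moments of the times. First let $z_7=0$, and put $x=|z|$. We claim that there are $C_1,c_1>0$ such that, if $\Del(C_1x)\le c_1x$, then by time $C_1x$ either the round has ended or $|Q|$ has fallen to $x/4$ or below.

Fix a large $C_1$ and suppose that no $c_1$ works. Take violating paths with $\Del(C_1x)/x\to0$, and rescale their time and space by $|y(0)|\in[x,Cx]$. By the Arzel\`a-Ascoli theorem and \eqref{S1}, a subsequence converges uniformly to a $0$-solution. Let $t$ be given by Lemma \ref{fluid}. If the limit is zero at $t$, then $|Q|\le x/4$ at the corresponding time, far enough along the subsequence. Otherwise the limit is in $\calR$. At the corresponding time, station I has already idled, so $\tau_0$ has passed. Also $V=o(x)$, while $y_6$ is of order $x$. By (e), classes $1,\ldots,5$ empty before class $6$ does. They stay empty until class $6$ empties, which takes time $O(x)$ and ends the round. Both cases are contradictions, and the claim follows.

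We now define a {\it step}, of duration $\sigma$. For $x>x_0$ let
\[
\sigma=\tau\w C_1x\w\inf\{t:|Q(t)|\le x/4\}.
\]
By \eqref{dev}, $\PP(\Del(C_1x)>c_1x)\le C(x^{-1/2}+L^{-\del})$. Also $|Q(\sigma)|\le x+E(C_1x)$. So for large $x_0$ and $L_0$, the claim and the Cauchy-Schwarz inequality give $\|\,|Q(\sigma)|1_{\{\sigma<\tau\}}\|_{L^4}\le x/2$. For $x\le x_0$ let $\sigma=\tau\w1$. Then $\PP_z(\sigma=\tau)\ge c$, because the network may empty before any arrival. For a large constant $K$ we obtain, in both cases,
\begin{equation}\label{contract}
\big\|(|Q(\sigma)|+K)1_{\{\sigma<\tau\}}\big\|_{L^4}\le(1-c)(x+K),\qquad \sigma\le C(x+K).
\end{equation}

Call the step successful if $\sigma=\tau$. Prolong an unsuccessful step until class $7$ is empty. This is needed with probability at most $C\eta(x+K)$, since jobs enter class $7$ at rate at most $C\eta$. Given that it is needed, the added time and the added arrivals have $p$th moments at most $CL^p$.

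Repeat the steps, restarting the definition of $\tau$ each time. The original round ends no later than the first successful step. Let $N_j$ be the value of $|Q|+K$ at the start of step $j$, with $N_j=0$ after a success. Then
\[
\EE N_{j+1}\le(1-c+C\eta L)\EE N_j,\qquad
\|N_{j+1}\|_{L^p}\le(1-c)\|N_j\|_{L^p}+C(\eta L^p\EE N_j)^{1/p}.
\]
The duration of step $j$ has $L^p$ norm at most $C\|N_j\|_{L^p}+C(\eta L^p\EE N_j)^{1/p}$. As $\eta L=L^{-\del}$ is small, $\EE N_j$ decays geometrically. Summing over $j$ gives $\|\tau\|_{L^p}\le Cx+C(\eta xL^p)^{1/p}$.

No step is prolonged before $\tau_7$, so \eqref{contract} alone gives the bound for $\tau\w\tau_7$. Finally, if $z_7=1$, wait for class $7$ to empty and then apply the case already proved.
\end{proof}

Let $Y(t)$ be the number of type B jobs in the upstream network, including those in class $0$ whose type is not yet revealed. Put $X_1=Q_0(\tau)$ and $Y^*=\|Y\|_\tau$. The following is the main estimate of this section.

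\begin{lemma}\label{round}
Start from $x\be_0$, $x\ge1$, and let $D=|X_1-\xi x|+|Y^*-\la X_1/h|$. Then
\[
\EE_xD^p\le C(x^{p/2}+\eta xL^p),\qquad 1\le p\le2.
\]
\end{lemma}

\begin{proof}
Take $\Del=\Del(2x)+\zeta^*$, and suppose first that $\Del\le cx$ with $c$ small. By Lemma \ref{race}, $\zeta\approx0$. On $(\zeta,\tau_0)$ we have $u_0=1$, so $\tau_0\approx bx/(1-b)$. Put $\bar x=(1+\kappa)x=x/(1-r)$.

If $\xi=\gam$, then $u_2=1$ on $(\zeta,\tau_0)$, and (b) gives
\[
y(\tau_0)\approx(x-\tau_0/\kappa)\be_2+(x+\tau_0)\be_3.
\]
Part (i) of Lemma \ref{stages} leads to the state $\bar x\be_3$. Part (ii) then leads to $v\be_1+w\be_5$ with $v=\kappa\bar x$ and $w=(1+\kappa)\bar x$. If $\xi=1/\gam$, then $u_4=1$ on $(\zeta,\tau_0)$, and
\[
y(\tau_0)\approx(x+\tau_0)\be_1+(x-\tau_0/\kappa)\be_4+(\tau_0/r)\be_5.
\]
Part (ii) leads to $v\be_1+w\be_5$ with $v=w=\bar x$.

In both cases apply part (iii). We have $T_6(t_1)\approx0$, $y_0(t_1)\approx0$, and
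\[
d_0(t_1)\approx x+t_1\approx w+\frac{av}{1-a}=\frac{\xi x}h,
\]
where the equality follows from the definitions of $\gam$ and $h$. The round cannot end during $[\tau_0,t_1]$, because $y_3+\cdots+y_6\approx d_0\ge x-O(\Del)$ there. After $t_1$, class $6$ stays busy until the state is in $\calR$, and the round ends when this class next empties. Nothing leaves class $0$ during $(t_1,\tau)$. Hence $\tau-t_1\approx hd_0(t_1)\approx\xi x$. All these times lie inside the horizon $2x$, since $\gam/h-1+\gam<1.3$. We conclude that $X_1\approx\xi x$. Also $Y(t)\approx\la(x+t-d_6(t))$, and $d_6$ has slope $1/h>1$ on $(t_1,\tau)$. Thus $Y^*\approx\la(x+t_1)\approx\la X_1/h$.

We have shown that $\tau\le2x$ and $D\le C\Del$ when $\Del\le cx$. When $\Del>cx$ we have $x+E(2x)\le C\Del$. Since always $D\le C(x+E(\tau))$, it follows that
\[
D\le C\Del+CE[2x,\tau]1_{\{\tau>2x\}}.
\]
Bound the last term by Lemma \ref{moments} and the Markov property at time $2x$. Here $|Q(2x)|\le C\Del$ on $\{\tau>2x\}$, $\EE_x|Q(2x)|\le3x$, and $\PP_x(Q_7(2x)=1)\le C\eta x$. This gives $\EE_xD^p\le C\EE\Del^p+C\eta xL^p$, and \eqref{dev} completes the proof.
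\end{proof}

\section{An oscillating tail}\label{sec4}

A busy period of the upstream network starts from $\be_0$ and consists of successive rounds. Let $X_0=1$, and let $X_k$ be the value of $Q_0$ at the end of the $k$th round. This is a Markov chain, which we stop when it reaches $0$, at the end of the busy period. Its Green function is $G(x)=\sum_{k\ge0}\PP(X_k=x)$, $x\ge1$.

Let $\TT=(0,\iy)/\gam^\Z$. We identify functions on this circle with functions on $(0,\iy)$ satisfying $\psi(\gam x)=\psi(x)$. For smooth complex $\psi$ on $\TT$, put $f_\psi(x)=x^\al\psi(x)$ and $f_\psi(0)=0$. By \eqref{cramer}, $\EE f_\psi(\xi x)=f_\psi(x)$, so $f_\psi$ is nearly harmonic for the chain. Define
\[
R_\psi(x)=\EE_xf_\psi(X_1)-f_\psi(x),\qquad
I(\psi)=\psi(1)+\sum_{x\ge1}G(x)R_\psi(x).
\]

\begin{lemma}\label{fourier}
For $L\ge L_0$,
\begin{equation}\label{green}
\sum_xG(x)x^{1+\del}\le C,\qquad
|R_\psi(x)|\le C_\psi\big(L^{\del^2}x^{1+\del}+L^\del x\big).
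\end{equation}
Moreover, if $\psi_1(x)=x^{2\pi i/\log\gam}$, then $I(\psi_1)\ne0$ for all large $L$.
\end{lemma}

\begin{proof}
Since $\eta L^{1+\del}=1$, Lemma \ref{round} gives $\EE_xD^{1+\del}\le Cx$. By \eqref{cramer} and Minkowski's inequality, there is $x_0$ such that
\[
\EE_xX_1^{1+\del}\le(1-c)x^{1+\del}+C1_{\{x\le x_0\}}.
\]
For $x\le x_0$ we have $\PP_x(X_1=0)\ge c$, so $G(x)\le C$. Summing the displayed inequality along the chain gives the first bound in \eqref{green}.

For the second, note that $|R_\psi(x)|\le C_\psi(x^{2\del}\EE_xD+\EE_xD^\al)$. Lemma \ref{round} with $p=1/(1-\del)$ gives $\EE_xD\le CL^{\del^2}x^{1-\del}$. With $p=\al$ it gives $\EE_xD^\al\le CL^\del x$.

Now put $\chi=\al+2\pi i/\log\gam$, so that $f_{\psi_1}(x)=x^\chi$ and $\EE\xi^\chi=1$. Fix $x$, and let $F=\{\tau_7<\tau\}$. We will show that, as $L\to\iy$,
\begin{equation}\label{main}
R_{\psi_1}(x)=\PP_x(F)L^\chi\Gamma(1+\chi)+o(L^\del),
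\end{equation}
where $\Gamma$ is the gamma function.

The first job visits class $7$ with probability $\la\eta$, so $\PP_x(F)\ge\la\eta$. Jobs enter class $7$ at rate at most $C\eta$. The second part of Lemma \ref{moments} therefore gives $\PP_x(F)\le C\eta x$ and
\[
\EE_x[|Q(\tau_7)|^3;F]\le C\eta\,\EE_x\int_0^{\tau\w\tau_7}|Q(t)|^3dt\le C\eta x^4.
\]
It also gives $\EE_x[X_1^\al;F^c]\le Cx^\al$. Thus, given $F$, the state $Q(\tau_7)$ is tight as $L\to\iy$. By the first part of Lemma \ref{moments}, $\EE_x[(X_1/L)^3\mid F]$ stays bounded.

Condition on the past at $\tau_7$, on $F$, with $Q(\tau_7)$ in a fixed finite set. The class $7$ service lasts $L\omega$, where $\omega$ is a standard exponential variable. With probability tending to one, classes $1,\ldots,5$ empty during this service, and class $6$ then empties in time $o(L)$ with no further visit to class $7$. The state at that moment is $x'\be_0$, where $x'/L-\omega\to0$ in probability. If $\tau_0\le\tau_7$, the round ends there. Otherwise what remains of it is a round started from $x'\be_0$, to which Lemma \ref{round} applies with $p=1$. So $X_1/L$ converges in law to $\omega$ in the first case, and to $\xi\omega$, with independent factors, in the second. In both cases the limit has $\chi$th moment $\Gamma(1+\chi)$. By uniform integrability, $\EE_x[(X_1/L)^\chi\mid F]\to\Gamma(1+\chi)$. As $\eta L^\al=L^\del$, this proves \eqref{main}.

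The gamma function has no zeros. Use \eqref{main} for $x\le x_1$ and \eqref{green} for $x>x_1$, to get
\[
\limsup_{L\to\iy}\Big|\frac{I(\psi_1)}{\eta L^\chi\Gamma(1+\chi)}-\sum_{x\le x_1}G(x)\frac{\PP_x(F)}\eta\Big|\le Cx_1^{-\del}.
\]
The terms of the sum are nonnegative, and the first is at least $\la\ge1-\theta_+$. Taking $x_1$ large completes the proof.
\end{proof}

Fix $L$ with $I(\psi_1)\ne0$. This completes the choice of the network, and constants may now depend on $L$.

Let $0=\beta_0<\beta_1<\cdots$ be the times at which the upstream network, started empty, becomes empty again. The intervals between them are called {\it cycles}. By Lemmas \ref{moments} and \ref{fourier},
\[
\bar\beta:=\EE\beta_1=1+\sum_xG(x)\EE_x\tau<\iy.
\]
Thus $Q$ is positive recurrent. Let $M_k$ be the maximum of $Y$ over the $k$th cycle, and write $M=M_1$.

\begin{lemma}\label{tail}
There is a nonincreasing, right-continuous function $\Lambda:(0,\iy)\to(0,\iy)$, with $\Lambda(\gam z)=\gam^{-\al}\Lambda(z)$, such that $z^\al\Lambda(z)$ is not constant and
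\[
\lim_{j\to\iy}\gam^{j\al}\,\PP(M>\gam^jz)=\bar\beta\Lambda(z)
\]
at every continuity point $z$ of $\Lambda$.
\end{lemma}

\begin{proof}
For $v\ge1$ let $N(v)=\min\{k:X_k>v\text{ or }X_k=0\}$. Define a finite positive measure on $\TT$ by $\nu_v(\psi)=\EE f_\psi(X_{N(v)})$. By optional stopping and \eqref{green}, for smooth $\psi$,
\[
\nu_v(\psi)=\psi(1)+\EE\sum_{k<N(v)}R_\psi(X_k)\longrightarrow I(\psi),\qquad v\to\iy.
\]
Hence $\nu_v$ converges weakly to a finite measure $\nu$ with $\nu(\psi_1)\ne0$. In particular, $\nu$ is neither zero nor uniform. We also write $\nu$ for its periodic lift to $(0,\iy)$.

Let $\eps>0$. If $x\le v$ and $X_1>\gam(1+\eps)v$, then $D\ge\eps X_1/(1+\eps)>\eps v$. Therefore
\begin{equation}\label{over}
\EE[X_{N(v)}^\al;\ X_{N(v)}>\gam(1+\eps)v]\le C_\eps\sum_xG(x)\EE_x[D^\al;D>\eps v]\longrightarrow0,
\end{equation}
by dominated convergence, since $\EE_xD^\al\le Cx$.

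Suppose that $z$ is not an atom of $\nu$, and let $v=\gam^jz$. Let $\psi$ be the periodic function equal to $(z/x)^\al$ for $x\in(z,\gam z]$. With $X^*=\max_kX_k$,
\[
|v^\al\PP(X^*>v)-\nu_v(\psi)|\le\EE[X_{N(v)}^\al;\ X_{N(v)}>\gam v].
\]
By \eqref{over}, the upper limit of the right side is at most $\nu([z,(1+\eps)z])$ for each small $\eps$, hence zero. Since $\psi$ is bounded and $\nu$-a.e.\ continuous,
\[
\gam^{j\al}\PP(X^*>\gam^jz)\longrightarrow\Lambda_0(z):=\int_{(z,\gam z]}x^{-\al}\nu(dx)
=(1-\gam^{-\al})\int_{(z,\iy)}x^{-\al}\nu(dx).
\]
If $z^\al\Lambda_0(z)$ were constant, $\nu$ would be a multiple of $dx/x$, which has been excluded.

At the start of each round, the types of the waiting jobs are independent of the past of $Q$. A union bound over rounds thus gives, for large $v$,
\[
\PP(|M-\la X^*/h|>\eps v)\le\sum_xG(x)\PP_x(D>\eps v)=o(v^{-\al}),
\]
again by dominated convergence. The result follows with $\Lambda(z)=\Lambda_0(hz/\la)/\bar\beta$.
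\end{proof}

\section{A limit result along subsequences}\label{sec5}

We return to the bottleneck. Let $E_B$ count the external arrivals of type B, a Poisson process of rate $\la$. Let $S$ be an independent Poisson process of rate $\mu_8$, each point of which removes a job from station IV if one is present. The input to that station has the increments of $E_B-Y$. For the network started empty, the reflection formula gives
\begin{equation}\label{refl}
Z(t)+Y(t)=\sup_{0\le s\le t}\big\{Y(s)+(E_B-S)[s,t]\big\}.
\end{equation}

Now let $\rho<1$, and take a two-sided stationary version of the upstream network, including the job types. By Lemma \ref{tail}, $\PP(M>z)\le Cz^{-\al}$. Thus $\EE M<\iy$, and $Y(-s)/s\to0$ a.s. Therefore
\begin{equation}\label{loynes}
Z(0)+Y(0)=\sup_{s\ge0}\big\{Y(-s)+(E_B-S)[-s,0]\big\}
\end{equation}
is finite, and its time shifts define a stationary version of $(Q,Z)$. The empty state can be reached from every state, so it is positive recurrent. This proves Theorem \ref{th1}(i).

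To describe the limits, let $\ph>0$ and $\hat\mu\ge0$. Put $\Lambda_\ph(z)=\ph^\al\Lambda(\ph z)$ for $z>0$ and $\Lambda_\ph(z)=\iy$ for $z\le0$. This function depends only on the image of $\ph$ in $\TT$. Let $\Pi$ be a Poisson point process on $\R_+\times(0,\iy)$ whose mean number of points in $[0,t]\times(z,\iy)$ is $t\Lambda_\ph(z)$. If $\al=2$, let $W$ be an independent Brownian motion from zero, with drift $-\hat\mu$ and variance parameter $2\la$. If $\al<2$, let $W(s)=-\hat\mu s$. For $t\in(0,\iy]$, set
\[
Z_{\ph,t}=\sup\{m+W(s):(s,m)\in\Pi,\ s\le t\},
\]
so that
\begin{equation}\label{law}
\PP(Z_{\ph,t}\le z)=\EE\exp\Big(-\int_0^t\Lambda_\ph(z-W(s))\,ds\Big).
\end{equation}

\begin{theorem}\label{th2}
Consider the network constructed above with $\mu_8=\la+\eps_n$, $\eps_n\ge0$. Suppose that $v_n\to\iy$, that $v_n\to\ph$ in $\TT$, and that $\eps_nv_n^{\al-1}\to\hat\mu\in[0,\iy)$. If the network starts empty, then $v_n^{-1}Z^n(v_n^\al t)\To Z_{\ph,t}$ for each $t\in(0,\iy)$. If $\hat\mu>0$, the stationary queue lengths satisfy $v_n^{-1}Z^n(\iy)\To Z_{\ph,\iy}$.
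\end{theorem}

\begin{proof}
Write $v=v_n$. Let $W^n(t)=v^{-1}(E_B-S)(v^\al t)$, so that $W^n\To W$. Let $\Pi^n$ have the points $(\beta_k/v^\al,M_k/v)$, $k\ge1$. By Lemma \ref{tail} and monotonicity, $v^\al\PP(M>vz)\to\bar\beta\Lambda_\ph(z)$ at continuity points. Since $\beta_k/k\to\bar\beta$, the Poisson limit theorem for i.i.d.\ arrays \cite[Chapter 3]{Res} gives $\Pi^n\To\Pi$ on $\R_+\times(\eps,\iy]$, for every continuity point $\eps>0$ of $\Lambda_\ph$.

The two convergences hold jointly, with independent limits. This needs proof only for $\al=2$. Let $U_k$ be the increment of $E_B-\la\iota$ over the $k$th cycle. The pairs $(U_k,M_k)$ are i.i.d., and Wald's identities give $\EE U_k=0$ and $\EE U_k^2=\la\bar\beta$. Whenever $M_k>\eps v$, replace $U_k$ by an independent variable with the law of $U_1$ given $M_1\le\eps v$. The modified sequence is independent of $(M_k1_{\{M_k>\eps v\}})_k$. Among the first $O(v^2)$ cycles, the number of replacements is tight. By finiteness of the variance, the largest term, original or modified, is $o(v)$ in probability. So the modification does not affect the scaled partial sums in the limit. These sums and the independent process $S$ determine $W^n$ up to a vanishing error, because $\beta_k/k\to\bar\beta$ and the limits are continuous. This proves the independence.

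Divide \eqref{refl}, taken at time $v^\al t$, by $v$. The term $Y(v^\al t)/v$ tends to zero in probability, since $Q$ is positive recurrent. The longest cycle involved has length $o(v^\al)$. With probability tending to one, the cycle containing $v^\al t$ has maximum at most $\eps v$, since $\Pi$ a.s.\ has no point at time $t$. Thus $v^{-1}Z^n(v^\al t)$ differs from
\[
\sup_{s\le t}W^n[s,t]\ \vee\ \max\{m+W^n[s,t]:(s,m)\in\Pi^n,\ s\le t,\ m>\eps\}
\]
by at most $\eps$ plus a term that tends to zero in probability. Apply the continuous mapping theorem, and then let $\eps\downarrow0$. The time coordinates of $\Pi$ are dense, so the limit is $\sup\{m+W[s,t]:(s,m)\in\Pi,\ s\le t\}$. By time reversal, this has the law of $Z_{\ph,t}$.

For the stationary case, use \eqref{loynes} and number the cycles backward. The cycle covering time $0$ has a law that does not depend on $n$, and is negligible. The earlier cycles are i.i.d. The same argument shows that the supremum over $s\le v^\al t$, divided by $v$, converges in law to $Z_{\ph,t}$. This supremum is nonnegative. So the range $s>v^\al t$ matters only if, for some such $s$,
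\[
(E_B-S)[-s,0]>-\eps_ns/2\qquad\text{or}\qquad Y(-s)>\eps_ns/2.
\]
By Doob's inequality on dyadic intervals, the first event has probability at most $C/(\eps_n^2v^\al t)\le C/t$. By the strong law for the cycle lengths, the second has probability at most
\[
o(1)+\sum_{k\ge cv^\al t}\PP(M>c\eps_nk)\le o(1)+Ct^{1-\al}.
\]
Letting $n\to\iy$ and then $t\to\iy$ gives tightness and the asserted limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Part (i) was proved above. For (ii) take $v_n=n^{1/\al}$. For (iii) take $v=(1-\rho)^{-1/(\al-1)}$, $\hat\mu=\la$ and $t=\iy$. The circle $\TT$ is compact, and each of its points is a limit point of these scales. By Theorem \ref{th2}, the scaled variables are tight, and their limit points are exactly the laws of $Z_{\ph,t}$, $\ph\in[1,\gam]$. At $z=0$ the integral in \eqref{law} is a.s.\ infinite. For $\al<2$ this is because $\Lambda_\ph$ is not integrable at $0$, and for $\al=2$ because $W$ takes positive values. Hence $Z_{\ph,t}>0$ a.s.

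We compute the tails of these laws. Put
\[
p=\al,\quad K(z)=t\Lambda(z)\quad\text{if }t<\iy;\qquad
p=\al-1,\quad K(z)=\frac1{\hat\mu}\int_z^\iy\Lambda(x)\,dx\quad\text{if }t=\iy.
\]
For $\eps\in(0,1)$, outside an event of probability $O(e^{-c_\eps z})$, we have $|W(s)+\hat\mu s|\le\eps(z+\hat\mu s)$ for all $s<t$. The integral in \eqref{law} then lies between the two numbers $\int_0^t\Lambda_\ph((1\pm\eps)(z+\hat\mu s))\,ds$. Replace $z$ by $\gam^jz$, use the scaling relation of $\Lambda$, and let $j\to\iy$ and then $\eps\downarrow0$. At continuity points this gives
\begin{equation}\label{limtail}
\gam^{jp}\,\PP(Z_{\ph,t}>\gam^jz)\longrightarrow\ph^pK(\ph z).
\end{equation}
In particular, every $Z_{\ph,t}$ is unbounded, and hence nondegenerate.

Suppose that there were a scaling limit. By the convergence of types theorem \cite[Chapter 0]{Res}, two nondegenerate limits of one sequence under different normalizations are related by an increasing affine map. Hence, for each $\ph$, the variable $Z_{\ph,t}$ would have the law of $c_1Z_{1,t}+c_2$, for some $c_1>0$ and $c_2\in\R$. By \eqref{limtail} and right-continuity, $\ph^pK(\ph z)=K(z/c_1)$ for all $z>0$. In terms of $k(z)=z^pK(z)$, this reads
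\[
k(c_1\ph z)=c_1^p\,k(z),\qquad z>0.
\]
The function $k$ is bounded above and away from zero, so iteration forces $c_1=1$. Then $k(\ph z)=k(z)$ for all $z$ and all $\ph\in[1,\gam]$, and $k$ is constant. It follows that $z^\al\Lambda(z)$ is constant, contrary to Lemma \ref{tail}.
\end{proof}

\end{document}
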